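# How Much the Weighted $L_{p-q}$ Model Can Gain over $L_p$ Minimization in Uniform Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the recovery power of the penalty $\|y\|_p-\alpha\|y\|_q$, where $0<p\le1<q\le2$ and $0<\alpha\le1$. Let $r_s$ be the supremum of the exponents $r$ such that $L_r$ minimization recovers all $s$-sparse signals on every matrix on which global minimization of this penalty does. For fixed parameters and $s\to\infty$, we prove that $p-r_s\sim C/(s^{\gamma}\log s)$, where $\gamma=\max\{(q-p)/q^2,\,1-p\}$ and $C$ is explicit. For $s\ge7$, no model in the family succeeds on a matrix on which $L_{p/2}$ fails. The $L_{1-2}$ model can succeed where $L_{1/2}$ fails if and only if $s\le2$. We also bound the gain for matrices with the restricted isometry property.

2020 *Mathematics Subject Classification*. 90C26, 94A12

*Keywords*. Compressed sensing, non-convex minimization, null space property, restricted isometry property

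## 1. Introduction

Compressed sensing goes back to Candès, Romberg and Tao [2] and Donoho [4]. Its basic task is to determine an $s$-sparse signal $y\in\mathbb R^M$ from $z=\mathbf Ay$, where $\mathbf A\in\mathbb R^{N\times M}$ and $N<M$. The classical decoders are the $L_r$ models

$$\min_{y\in\mathbb R^M}\|y\|_r\quad s.\,t.\quad \mathbf Ay=z,\qquad 0<r\le1. \tag{1}$$

Gribonval and Nielsen [8] showed that these models form a scale: if one exponent recovers all $s$-sparse signals, so does every smaller exponent.

Esser et al. [5] and Yin et al. [12] studied the $L_{1-2}$ penalty $\|y\|_1-\|y\|_2$. In the experiments of [12] with coherent matrices, it did better than an $L_{1/2}$ solver. Zhao et al. [13] allowed general exponents, and Nigam and Yadav [9] considered the weighted $L_{p-q}$ model

$$\min_{y\in\mathbb R^M} g(y):=\|y\|_p-\alpha\|y\|_q\quad s.\,t.\quad \mathbf Ay=z. \tag{2}$$

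Their recovery condition, based on the restricted isometry property (RIP), is

$$\delta_{3s}+a(s)\delta_{4s}<a(s)-1,$$

with an explicit $a(s)\le3^{2/p-1}$. The same condition with $3^{2/p-1}$ in place of $a(s)$ already suffices for $L_p$ minimization [3, 10]. Thus their condition does not show how much the subtracted norm can gain.

More is known for $L_{1-2}$. Ge et al. [7] improved the RIP conditions, and Bi and Tang [1] gave a necessary and sufficient null space condition. Closest to our question, Tran and Webster [11] proved that a class of symmetric concave penalties, including $L_{1-2}$, is at least as good as $L_1$ in uniform recovery.

Here we prove comparisons in the opposite direction, of which we know no earlier sharp instance. We show that uniform recovery by (2) forces uniform recovery by (1) for every $r$ below an *effective exponent* $r_s$. For all fixed $p,q$ and $\alpha>0$, we determine $p-r_s$ up to a factor $1+o(1)$ as $s\to\infty$. For example, the $L_{1-2}$ model has

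$$r_s=1-\frac{2\sqrt2+o(1)}{s^{1/4}\log s}.$$

Consequently, any improvement of the uniform recovery theorem of [9], whatever its hypothesis on $\mathbf A$, is also a theorem about $L_r$ for all $r<r_s$. Explicit matrices show that this limit is asymptotically sharp. All our statements concern global minimizers and the recovery of all $s$-sparse signals.

Section 2 fixes the notation. Section 3 defines $r_s$ and proves the lemmas. Section 4 contains the asymptotic formula, bounds uniform in the parameters, the comparison of $L_{1-2}$ with $L_{1/2}$, and the result under the RIP. Section 5 compares different members of the family (2).

## 2. Notations and Preliminaries

Throughout, $0<p\le1<q\le2$ and $0<\alpha\le1$. Matrices are real and have $M>s$ columns, and logarithms are natural. We put

$$\kappa=\frac qp,\qquad \rho=\frac1p-\frac1q=\frac{\kappa-1}{q},\qquad \lambda=\begin{cases}\alpha,&p=1,\\ 1,&p<1.\end{cases}$$

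The function $g$ is nonnegative and invariant under permutations and sign changes. It is nondecreasing in each $|y_i|$, as observed in [9], because for $y_i>0$

$$\partial_i g(y)=(\|y\|_p/y_i)^{1-p}-\alpha(y_i/\|y\|_q)^{q-1}\ge0.$$

A *profile* is a nonzero vector $v$ with $v_1\ge\dots\ge v_M\ge0$. It is *normalized* if $v_s=1$. The profiles of $\mathbf A$ are the decreasing rearrangements of $|h|$ for $h\in\ker\mathbf A\setminus\{0\}$. With $\mathcal K=\{1,\dots,s\}$ and $w_i=v_i^p$, we write

$$H=\|v_{\mathcal K}\|_p^p,\quad T=\|v_{\mathcal K^c}\|_p^p,\quad H_q=\|v_{\mathcal K}\|_q^q,\quad T_q=\|v_{\mathcal K^c}\|_q^q,\quad \Delta=H-T.$$

A normalized profile has $H_q\ge H\ge s$ and $T_q\le T$.

**Definition 2.1.** *The RIP constant $\delta_k$ of $\mathbf A$ is the least $\delta\ge0$ such that $(1-\delta)\|y\|_2^2\le\|\mathbf Ay\|_2^2\le(1+\delta)\|y\|_2^2$ for all $k$-sparse $y$.*

**Definition 2.2.** *$\mathcal R_s(r)$ is the class of matrices, of any size, for which every $s$-sparse $y$ is the unique solution of (1) with $z=\mathbf Ay$. The class $\mathcal R_s(p,q,\alpha)$ is defined in the same way for (2).*

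We use two standard facts ([8], [6, Theorems 4.9 and 4.10]). First, $\mathbf A\in\mathcal R_s(r)$ if and only if each profile of $\mathbf A$ satisfies

$$\sum_{i\le s}v_i^r<\sum_{i>s}v_i^r. \tag{3}$$

Second, $\mathcal R_s(r)\subseteq\mathcal R_s(r')$ for $0<r'<r\le1$.

Finally, let

$$G_a(x)=(a+x)^{1/q}-a^{1/q}\qquad(a,x\ge0).$$

This function decreases in $a$, is increasing and concave in $x$, and satisfies $G_a(0)=0$ and $G_{ta}(tx)=t^{1/q}G_a(x)$. Hence $G_a(x)/x$ decreases in $x$ and $G_a(x)/x^{1/q}$ increases in $x$. Also, $G_{a'}(x')\sim G_a(x)$ whenever $a'\sim a$ and $x'\sim x$.

## 3. Formulation of the Comparison Problem

The effective exponent of (2) is

$$r_s=r_s(p,q,\alpha)=\sup\{r\in(0,1]:\ \mathcal R_s(p,q,\alpha)\subseteq\mathcal R_s(r)\},$$

with $\sup\emptyset=0$. The inclusion holds for $r<r_s$ and fails for $r>r_s$.

We call a profile *admissible* if

$$g(v_{\mathcal K}+u)<g(u,v_{\mathcal K^c})\qquad\text{for all }u\in[0,\infty)^s. \tag{4}$$

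The first three lemmas are null space tools in the spirit of [1, 11]. The fourth is the main estimate.

**Lemma 3.1.** *$\mathbf A\in\mathcal R_s(p,q,\alpha)$ if and only if every profile of $\mathbf A$ is admissible.*

*Proof.* For necessity, permute coordinates and change signs so that $v\in\ker\mathbf A$. The $s$-sparse vector $(v_{\mathcal K}+u,0)$ has the same measurements as $(u,-v_{\mathcal K^c})$, which gives (4).

Conversely, let $y$ be supported in a set $S$ of size $s$, and let $h\ne0$ be a kernel vector with profile $v$. Order $S$ by decreasing $|h_i|$ and put $u=|(y+h)_S|$. Then $|y_S|\le v_{\mathcal K}+u$ entrywise, and the decreasing rearrangement of $|h_{S^c}|$ dominates $v_{\mathcal K^c}$. Hence

$$g(y)\le g(v_{\mathcal K}+u)<g(u,v_{\mathcal K^c})\le g(y+h).\qquad\square$$

**Lemma 3.2.** *An admissible profile has $v_s>0$. After normalization it satisfies*

$$g(v_{\mathcal K})<g(v_{\mathcal K^c})\qquad\text{and}\qquad\Delta\le\lambda. \tag{5}$$

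*Proof.* Taking $u=0$ gives the first inequality. It forces $v_{\mathcal K^c}\ne0$, so $v_s>0$.

Now take $u=(0,\dots,0,t)$ and let $t\to\infty$. Since $q>1$, the difference of the $q$-norms in (4) tends to $v_s=1$. If $p=1$, the difference of the $1$-norms is $\Delta$, so $\Delta\le\alpha$. If $p<1$ and $\Delta>1$, the difference of the $p$-quasi-norms is at least

$$(H-1+t^p)^{1/p}-(T+t^p)^{1/p}\ge\tfrac1p(\Delta-1)t^{1-p}\to\infty,$$

contrary to (4). $\square$

**Lemma 3.3.** *For $0<\eta<1$ there is $C=C(p,q,\eta)\ge0$ such that a normalized profile is admissible in each of the following cases:*

*(i) $H<T$;*

*(ii) $p=1$ and (5) holds;*

*(iii) $0<\Delta\le(1-\eta)\lambda$ and*

$$\Delta\,(H+C)^{1/p-1}<\alpha p\,G_{H+C}(H_q-T_q). \tag{6}$$

*In particular, $\mathcal R_s(p)\subseteq\mathcal R_s(p,q,\alpha)$.*

*Proof.* Put $x=v_{\mathcal K}+u$ and $y=(u,v_{\mathcal K^c})$. We always have

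$$\|x\|_p^p\le\|u\|_p^p+H,\qquad \|x\|_q^q\ge\|u\|_q^q+H_q. \tag{7}$$

(i) Let $\tau=(H/T)^{1/p}<1$ and $y'=(u,\tau v_{\mathcal K^c})$. Since $H_q\ge H=\tau^pT>\tau^qT_q$, (7) gives $\|x\|_p\le\|y'\|_p$ and $\|x\|_q>\|y'\|_q$. Hence $g(x)<g(y')\le g(y)$.

(ii) We must show $\Delta<\alpha(\|x\|_q-\|y\|_q)$. The function $\chi(\tau)=(1+\tau^{1/q})^q-1$ is concave with $\chi(0)=0$, and hence subadditive. For $i\le s$ we have $(v_i+u_i)^q-v_i^q\ge\chi(u_i^q)$. Summing and writing $t=\|u\|_q$, we get

$$\|x\|_q-\|y\|_q\ge\sigma(t):=\big((1+t)^q+H_q-1\big)^{1/q}-(t^q+T_q)^{1/q}.$$

The derivative $\sigma'(t)$ has the sign of $T_q(1+1/t)^q-(H_q-1)$, which is strictly decreasing in $t$. Moreover, $\sigma(t)\to1$ as $t\to\infty$. So for each $t$, either $\sigma(t)\ge\sigma(0)$ or $\sigma(t)>1$. In both cases (5) gives $\alpha\sigma(t)>\Delta$.

(iii) If $p=1$, take $C=0$. Since $T_q\le H$, the hypotheses imply (5), and (ii) applies.

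Let $p<1$. By (7), $\|x\|_q^q-\|y\|_q^q\ge H_q-T_q\ge\Delta>0$. We may therefore assume $\|x\|_p>\|y\|_p$. Put $d(t)=1+t^p-(1+t)^p$. Since $v_i\ge1$ for $i\le s$,

$$0<\|x\|_p^p-\|y\|_p^p\le\Delta-\sum_{i\le s}d(u_i).$$

Thus $\sum_i d(u_i)<1-\eta$. The function $d$ increases from $0$ to $1$, and $d(t)/t^p\to1$ as $t\to0$. Hence all $u_i$ lie in a bounded interval on which $d(t)\ge c\,t^p$, where $c=c(p,\eta)>0$. It follows that $\|u\|_p^p$ and $\|u\|_q^q$ are at most some $C(p,q,\eta)$. Then $\|x\|_p^p$ and $\|y\|_q^q$ are at most $H+C$, and

$$\|x\|_p-\|y\|_p\le\tfrac{\Delta}{p}(H+C)^{1/p-1}<\alpha G_{H+C}(H_q-T_q)\le\alpha(\|x\|_q-\|y\|_q).$$

The final assertion follows from (i), (3) and Lemma 3.1. $\square$

For $0<\theta<1$, define

$$R(w)=\frac{w^\kappa-w^\theta}{w-w^\theta}\quad(w>1),\qquad R(1)=\frac{\kappa-\theta}{1-\theta}.$$

This is the slope of the chord of the convex function $t^{(\kappa-\theta)/(1-\theta)}$ between $1$ and $w^{1-\theta}$. So $R$ increases on $[1,\infty)$, and so does $w-w^\theta$.

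**Lemma 3.4.** *Let $0<\theta<1$ and $\alpha R(1)\le\kappa s^\rho$. If $\mathcal R_s(p,q,\alpha)\not\subseteq\mathcal R_s(\theta p)$, then there is $W>1$ such that*

$$W-W^\theta\le\lambda\qquad\text{and}\qquad s^{1/p-1}(W-W^\theta)<\alpha p\,G_s(W^\kappa-W^\theta). \tag{8}$$

*Proof.* By (3) and Lemmas 3.1 and 3.2, some normalized profile satisfies (5) and $\sum_{i\le s}w_i^\theta\ge\sum_{i>s}w_i^\theta$. Adding new entries from $[0,1]$ to $v_{\mathcal K^c}$ preserves (5). So we may assume

$$\sum_{i\le s}w_i^\theta=\sum_{i>s}w_i^\theta=:U,\qquad\text{whence}\quad U\ge s,\quad T\le U\le H. \tag{9}$$

We first bound $g(v_{\mathcal K^c})$. Define $b\in(0,1]$ by $T=Ub^{1-\theta}$. Jensen's inequality with weights $w_i^\theta/U$ $(i>s)$ gives

$$T_q\ge Ub^{\kappa-\theta}. \tag{10}$$

Therefore

$$g(v_{\mathcal K^c})\le\Phi(b):=(Ub^{1-\theta})^{1/p}-\alpha(Ub^{\kappa-\theta})^{1/q}.$$

The derivative $\Phi'(b)$ has the sign of $\kappa(Ub^{-\theta})^\rho-\alpha R(1)$, which is nonnegative on $(0,1]$. Hence (5) yields

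$$g(v_{\mathcal K})<\Phi(1)=U^{1/p}-\alpha U^{1/q}. \tag{11}$$

Now put $W=w_1$ and $X=H-U$. If $W=1$, the two sides of (11) are equal, so $W>1$. Since $X=\sum_{i\le s}(w_i-w_i^\theta)$, we have

$$W-W^\theta\le X\le\Delta\le\lambda,\qquad H_q-U\le R(W)X.$$

Using (11) and $U\ge s$, we obtain

$$\tfrac1p s^{1/p-1}X\le H^{1/p}-U^{1/p}<\alpha G_U(H_q-U)\le\alpha G_s(R(W)X).$$

As $G_s(x)/x$ decreases, the inequality between the outer terms remains true when $X$ is replaced by $W-W^\theta$. This gives (8). $\square$

**Example 3.5.** Let $k\ge2$ be an integer, $0<\Delta<1$ and $W=k+\Delta$. Put

$$v(k,\Delta)=(W^{1/p},1,\dots,1)\in\mathbb R^{2s-1+k}.$$

Then $T=s-1+k$, $H-T=\Delta$ and $H_q-T_q=W^\kappa-k$. For $r=p\log k/\log W$, the two sides of (3) are equal. If $v(k,\Delta)$ is admissible, a matrix whose kernel it spans therefore lies in $\mathcal R_s(p,q,\alpha)\setminus\mathcal R_s(r)$. In that case

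$$1-\frac{r_s}{p}\ge1-\frac{\log k}{\log W}\ge\frac{\Delta}{W\log W}. \tag{12}$$

## 4. Recovery Results

**Theorem 4.1.** *Fix $0<p\le1<q\le2$ and $0<\alpha\le1$. As $s\to\infty$,*

$$p-r_s\sim\frac{p\lambda}{\gamma\ell}\cdot\frac1{s^\gamma\log s},\qquad \gamma=\max\Big\{\frac{q-p}{q^2},\,1-p\Big\},$$

*where*

$$\ell=\begin{cases}\big(\frac{q\lambda}{\alpha p}\big)^{p/q},&\frac1p-\frac1q<1,\\[3pt] \big((1+\frac1{\alpha p})^q-1\big)^{p/q},&\frac1p-\frac1q=1,\\[3pt] (\alpha p)^{-p},&\frac1p-\frac1q>1.\end{cases}$$

*Proof.* Define $\Lambda=\Lambda(s)$ by

$$\alpha p\,G_s(\Lambda^\kappa)=\lambda s^{1/p-1},\qquad\text{that is,}\qquad \Lambda^\kappa=s\Big[\Big(1+\frac{\lambda}{\alpha p}s^{\rho-1}\Big)^q-1\Big]. \tag{13}$$

We have $(q-p)/q^2-(1-p)=p(1-1/q)(1-\rho)$. So $\gamma=\rho/\kappa$ if $\rho\le1$, and $\gamma=1-p$ if $\rho\ge1$. In particular, $0<\gamma<\min\{1,\rho\}$. Note also that $\rho\ge1$ forces $p<1$ and $\lambda=1$. In all three cases, (13) gives $\Lambda\sim\ell s^\gamma$. It remains to prove

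$$1-\frac{r_s}{p}\sim\frac{\lambda}{\Lambda\log\Lambda}.$$

Fix $0<\eta<1$.

*The example.* In Example 3.5 take $k=\lceil\Lambda\rceil$ and $\Delta=(1-\eta)\lambda$. Then $W\sim\Lambda$, $H\sim s$ and $H_q-T_q\sim\Lambda^\kappa$. By (13), the ratio of the left side of (6) to its right side tends to $1-\eta$. So the profile is admissible for large $s$, and (12) gives

$$1-\frac{r_s}p\ge(1-\eta-o(1))\frac{\lambda}{\Lambda\log\Lambda}.$$

*The bound for all matrices.* Let $\theta=1-\varepsilon$, where $\varepsilon=(1+\eta)\lambda/(\Lambda\log\Lambda)$. Since $R(1)=O(s^\gamma\log s)=o(s^\rho)$, Lemma 3.4 applies for large $s$. We show that no $W>1$ satisfies (8) once $s$ is large.

Suppose that $W$ does. Since $\varepsilon\log\Lambda\to0$, we have $w-w^\theta=(1+o(1))\varepsilon w\log w$ uniformly for $1<w\le\Lambda$. In particular $\Lambda-\Lambda^\theta>\lambda$, so $W<\Lambda$. Dividing the second inequality of (8) by the first identity of (13) gives

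$$(1+\eta+o(1))\frac{W\log W}{\Lambda\log\Lambda}<\frac{G_s(W^\kappa-1)}{G_s(\Lambda^\kappa)}. \tag{14}$$

Put $\nu=1/p$ if $p<1$ and $\nu=q$ if $p=1$, so that $\nu>1$. Uniformly for $0\le x\le\Lambda^\kappa$,

$$\frac{G_s(x)}{G_s(\Lambda^\kappa)}\le(1+o(1))\Big(\frac{x}{\Lambda^\kappa}\Big)^{\nu/\kappa}. \tag{15}$$

For $p<1$, this is the monotonicity of $G_s(x)/x^{1/q}$. For $p=1$, we have $\Lambda^\kappa=o(s)$, so $G_s(x)=(1+o(1))s^{1/q-1}x/q$ throughout this range.

Suppose first that $2\le W<\Lambda$. For large $\Lambda$, the maximum of $w^{\nu-1}/\log w$ on $[2,\Lambda]$ is attained at $\Lambda$. By (15), the right side of (14) is then at most

$$(1+o(1))\Big(\frac W\Lambda\Big)^\nu\le(1+o(1))\frac{W\log W}{\Lambda\log\Lambda},$$

a contradiction.

Suppose next that $1<W<2$. Then

$$G_s(W^\kappa-1)\le\tfrac1qs^{1/q-1}(W^\kappa-1)\le2(W^\kappa-1)G_s(1).$$

By (15) with $x=1$, the right side of (14) is $O(\Lambda^{-\nu}\log W)$. This again contradicts (14), because $\nu>1$.

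Thus $1-r_s/p\le\varepsilon$ for large $s$. Letting $\eta\to0$ completes the proof. $\square$

The next theorem allows the parameters to be tuned to the sparsity.

**Theorem 4.2.** *(i) Let $0<\theta<1$, and let $B>1$ solve $B-B^\theta=1$. Then $\mathcal R_s(p,q,\alpha)\subseteq\mathcal R_s(\theta p)$ whenever*

$$1+B^\kappa-B\le\kappa s^\rho. \tag{16}$$

*(ii) For $s\ge7$ and all $p,q,\alpha$, we have $\mathcal R_s(p,q,\alpha)\subseteq\mathcal R_s(p/2)$.*

*(iii) As $s\to\infty$,*

$$\sup_{p,q,\alpha}\Big(1-\frac{r_s(p,q,\alpha)}p\Big)\sim\frac1{\log s}.$$

*Proof.* (i) The left side of (16) equals $R(B)\ge R(1)$, so Lemma 3.4 applies. If $W$ satisfied (8), then $W\le B$. The bound $G_s(x)\le s^{1/q-1}x/q$ would then give $\kappa s^\rho<\alpha R(W)\le R(B)$, contrary to (16).

(ii) For $\theta=1/2$ we have $B=(3+\sqrt5)/2$. Thus $B^2=3B-1<7$, $\log B<1$ and $B-2<1$. Since $q\le\min\{2,\kappa\}$, it suffices to prove

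$$1+B^\kappa-B\le\kappa B^{2(\kappa-1)/\min\{2,\kappa\}}\qquad(\kappa\ge1).$$

Let $F(\kappa)$ be the right side minus the left side. Then $F(1)=F(2)=0$. For $\kappa>2$,

$$F'(\kappa)=B^{\kappa-1}\big(1+(\kappa-B)\log B\big)>0.$$

On $[1,2]$ we have $F'(1)=1-(B-2)\log B>0$, and $F''$ has the sign of $4\kappa^{-3}B^{2-2/\kappa-\kappa}-1$. This expression decreases in $\kappa$, since $-3/\kappa+(2/\kappa^2-1)\log B<0$. Hence $F'$ changes sign at most once on $[1,2]$, from positive to negative. So $F\ge0$ there too.

(iii) Fix $\eta>0$ and take $\theta=1-(1+\eta)/\log s$. Then $B\to\infty$, and the equation $1-B^{\theta-1}=1/B$ gives $B\log B\sim(\log s)/(1+\eta)$. For large $s$ and all $q\le1+\eta/2$, Bernoulli's inequality gives

$$1+B^\kappa-B\le B^{(\kappa-1)B}\le s^{(\kappa-1)/q}=s^\rho.$$

If $q>1+\eta/2$, then $\kappa>1+\eta/2$. Since $\log B=o(\log s)$, we get $B^\kappa\le s^{(\kappa-1)/2}\le s^\rho$ for large $s$, uniformly in the parameters. So (16) holds in both cases, which proves the upper bound.

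For the lower bound, take $p=\alpha=1$ and $\Delta=1/2$ in Example 3.5. Let $k\ge2$ be least with $W\log W>\frac12(1+\log 2s)$. Then $W\log W\sim\frac12\log s$, and $H\le2s$ for large $s$. The function $q\mapsto\|v_{\mathcal K}\|_q-\|v_{\mathcal K^c}\|_q$ equals $\Delta$ at $q=1$. Its derivative there is

$$W\log W-H\log H+T\log T\ge W\log W-\tfrac12(1+\log H)>0.$$

So (5) holds for some $q\in(1,2]$. Lemma 3.3(ii) and (12) give $1-r_s\ge(1+o(1))/\log s$ for this choice of $q$. $\square$

For the $L_{1-2}$ model we can identify the exact sparsity from which $L_{1/2}$ is always at least as good.

**Theorem 4.3.** *For $s\ge3$ and $0<\alpha\le1$, we have $\mathcal R_s(1,2,\alpha)\subseteq\mathcal R_s(1/2)$. For $\alpha=1$, the inclusion fails when $s=1$ and when $s=2$.*

*Proof.* Let $s\ge3$ and suppose that the inclusion fails. As in Lemma 3.4, some normalized profile satisfies (5) and (9) with $\theta=1/2$. Then $0\le\Delta\le1$ and $\Delta<\alpha(\sqrt{H_2}-\sqrt{T_2})$. Consequently,

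$$H-\sqrt{H_2}<T-\sqrt{T_2}. \tag{17}$$

For $i\le s$ write $\sqrt{v_i}=1+e_i$, with $e_i\ge0$. Put $\beta=\sum e_i$ and $E=(\sum e_i^2)^{1/2}\le\beta$. Then $U=s+\beta$ and $H=s+2\beta+E^2$. From $\beta+E^2=H-U\le1$ we get $\beta<1$.

The numbers $\sqrt{v_i}$ with $i>s$ lie in $[0,1]$ and sum to $s+\beta$. By convexity, $T\le T_*:=s+\beta^2$. Put $D=H-T_*=2\beta-\beta^2+E^2$. Since $E\le\beta<1$ and $D\le\Delta$,

$$2E\le D\le\min\{1,2\beta\}. \tag{18}$$

By (10), $T_2\ge T^3/U^2$. The function $t-t^{3/2}/U$ increases on $[0,U]$ because $U\ge3$. Also $t^3\ge3t-2$ for $t\ge0$. Hence

$$T-\sqrt{T_2}\le T_*-\sqrt{T_*^3/U^2}\le T_*-\sqrt Y,\qquad Y:=3T_*-2U=s-2\beta+3\beta^2. \tag{19}$$

By (18), each $e_i\le1/2$, and so

$$H_2-Y=3D+\sum_{i\le s}(1+e_i)(3+e_i)e_i^2\le3D+\tfrac{21}{16}D^2\le D^2+\big(3+\tfrac58\beta\big)D.$$

Since $s\ge3$,

$$4Y-\big(3+\tfrac58\beta\big)^2\ge3-\tfrac{47}4\beta+\tfrac{743}{64}\beta^2>0,$$

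the discriminant of the last polynomial being $-5/4$. Therefore $H_2\le(\sqrt Y+D)^2$, that is, $H-\sqrt{H_2}\ge T_*-\sqrt Y$. Together with (19), this contradicts (17).

Now let $\alpha=1$. For $s=2$, take a matrix whose kernel is spanned by $\frac19(20,9,9,9,2)$. Here $\Delta=1$ and $29-\sqrt{481}<20-\sqrt{166}$, so Lemma 3.3(ii) applies. But $\sqrt{20}+3>6+\sqrt2$, so (3) fails for $r=1/2$. For $s=1$, the profile $\frac15(5,1,1)$ works in the same way. $\square$

We now return to the setting of [9], where $\delta_{4s}<1$. When $\delta_{4s}$ stays away from $1$, the possible gain is smaller.

**Theorem 4.4.** *Put $m=\max\{1,\frac1p-\frac1q\}$.*

*(i) If $\mathbf A\in\mathcal R_s(p,q,\alpha)$ and $\delta_{4s}\le\delta<1$, then $\mathbf A\in\mathcal R_s(r)$ whenever*

$$0<r<p\,(1-2\Gamma s^{-m}),\qquad \Gamma=\sqrt{\frac{1+\delta}{1-\delta}}.$$

*(ii) The order $s^{-m}$ is optimal for each fixed $\delta\in[1-\frac15 8^{-2/p},1)$. More precisely, there is $c=c(p,q,\alpha)>0$ such that, for all large $s$, some $\mathbf A\in\mathcal R_s(p,q,\alpha)$ with $\delta_{4s}\le1-\frac158^{-2/p}$ lies outside $\mathcal R_s(p(1-cs^{-m}))$.*

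*Proof.* (i) Suppose that a normalized profile of $\mathbf A$ violates (3) for $r=\theta p$, where $\theta=1-\varepsilon\in(0,1)$. We have $w-w^\theta\ge\varepsilon(w-1)$ for $w\ge1$, and $w^\theta-w\ge\varepsilon w(1-w)$ for $0\le w\le1$. Hence

$$\Delta\ge\sum_i|w_i-w_i^\theta|\ge\varepsilon\Big(H-s+\sum_{i>s}w_i(1-w_i)\Big).$$

Put $\mu=\sum_{i>3s}w_i$. If $w_{3s}\le1/2$, the last sum is at least $\mu/2$. Otherwise $H\ge T\ge s+\mu$. In both cases,

$$\Delta\ge\varepsilon\mu/2. \tag{20}$$

We now use the block argument of [2]. Split the indices above $3s$ into consecutive blocks $\mathcal K_0,\mathcal K_1,\dots$ of size $s$, the last possibly shorter. For $j\ge1$ we have $\|v_{\mathcal K_j}\|_2\le s^{1/2-1/p}\|v_{\mathcal K_{j-1}}\|_p$. Applying the RIP to the largest $4s$ entries of the kernel vector and to the remaining blocks gives

$$\sqrt s\le\|v_{\mathcal K}\|_2\le\Gamma\sum_{j\ge1}\|v_{\mathcal K_j}\|_2\le\Gamma\sqrt s\,(\mu/s)^{1/p}.$$

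Thus $\mu\ge s/\Gamma$, and (5) gives $\Delta\le1\le\Gamma\mu/s$. The first inequality of (5), together with $T\ge\mu$, also gives

$$\tfrac1p\mu^{1/p-1}\Delta\le H^{1/p}-T^{1/p}\le\|v_{\mathcal K}\|_q\le s^{1/q-1/2}\|v_{\mathcal K}\|_2\le\Gamma s^{-\rho}\mu^{1/p}.$$

Hence $\Delta\le\Gamma\mu s^{-m}$. By (20), $\varepsilon\le2\Gamma s^{-m}$, as required.

(ii) Let $\Delta=c_0s^{1-m}$ with $0<c_0\le\lambda/2$, and let $\omega=(s-\Delta)/(4s)\in[\frac18,\frac14]$. Let $v$ consist of $s$ ones followed by $4s$ entries equal to $\omega^{1/p}$. Take an orthonormal basis of $v^\perp$ as the rows of $\mathbf A$, so that

$$\|\mathbf Ay\|_2^2=\|y\|_2^2-\langle y,v\rangle^2/\|v\|_2^2.$$

A set of $4s$ indices omits $s$ entries of $v$, each at least $8^{-1/p}$, while $\|v\|_2^2\le5s$. The Cauchy–Schwarz inequality now gives the stated bound on $\delta_{4s}$.

Here $H=s$, $H-T=\Delta$ and $H_q-T_q\ge(1-4^{1-\kappa})s$. With $\eta=1/2$, the right side of (6) is at least a positive constant times $s^{1/q}$, and the left side is $O(c_0s^{1/q})$. Both constants are independent of $c_0$, so $v$ is admissible if $c_0$ is small. Finally, for $\varepsilon=\Delta/(s\log8)$,

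$$4s\,\omega^{1-\varepsilon}\le(s-\Delta)e^{\Delta/s}\le s.$$

Thus (3) fails for $r=p(1-\varepsilon)$, and we may take $c=c_0/\log8$. $\square$

**Remark 4.5.** The examples in Theorems 4.1–4.3 have one-dimensional kernels, but they extend to matrices with $N/M$ arbitrarily small. Replace $\mathbf A$ by $\mathbf A\oplus\mathbf A'$, where $\mathbf A'\in\mathcal R_s(1)\subseteq\mathcal R_s(p)$ is large and highly undersampled [2, 4]. The profile violating (3) is retained. For an $s$-sparse $(y,y')$ and a nonzero kernel vector $(h,h')$,

$$g(y,y')\le g(y+h,y')\le g(y+h,y'+h').$$

The first inequality is strict if $h\ne0$, since appending zeros preserves admissibility. The second is strict if $h'\ne0$, since the proofs of Lemmas 3.1 and 3.3(i) are unchanged when the same fixed entries are appended to both sides.

## 5. Remarks

For large $s$, lowering $p$ by a fixed factor outweighs every choice of $q$ and $\alpha$.

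**Corollary 5.1.** *For $0<\theta<1$ there is $s_0(\theta)$ such that*

$$\mathcal R_s(p,q,\alpha)\subseteq\mathcal R_s(p',q',\alpha')$$

*for all $s\ge s_0(\theta)$, all $0<p'\le\theta p$, all $q,q'\in(1,2]$ and all $\alpha,\alpha'\in(0,1]$. One may take $s_0(1/2)=7$.*

*Proof.* By Theorem 4.2 and Lemma 3.3, the class $\mathcal R_s(p')$ lies between the two classes. $\square$

In contrast, the parameter $q$ need not order the models at all.

**Corollary 5.2.** *Fix $\alpha,\alpha'\in(0,1]$ and $1<q<q'\le2$ with*

$$\frac1q+\frac1{q'}<\frac1p<1+\frac1q,$$

*for example $p=\frac34$, $q=\frac32$, $q'=2$. For all large $s$, neither of $\mathcal R_s(p,q,\alpha)$ and $\mathcal R_s(p,q',\alpha')$ contains the other.*

*Proof.* The hypotheses give $(q-p)/q^2>\max\{(q'-p)/q'^2,\,1-p\}$. By Theorem 4.1, for large $s$ we can choose $r$ with $r_s(p,q',\alpha')<r<r_s(p,q,\alpha)$. Some matrix in $\mathcal R_s(p,q',\alpha')$ then lies outside $\mathcal R_s(r)\supseteq\mathcal R_s(p,q,\alpha)$.

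For the other direction, put $\rho'=1/p-1/q'>\rho$ and take $v(2,\Delta)$ with $\Delta=s^{-(\rho+\rho')/2}$. The difference $H^{1/p}-T^{1/p}$ and the left side of (6) both have order $\Delta s^{1/p-1}$. This is $o(s^{1/q-1})$, so (6) holds for $(q,\alpha)$. It has larger order than $\|v_{\mathcal K}\|_{q'}-\|v_{\mathcal K^c}\|_{q'}=O(s^{1/q'-1})$, so (5) fails for $(q',\alpha')$. Lemmas 3.1–3.3 finish the proof. $\square$

## 6. Conclusions

In uniform recovery by global minimizers, the weighted $L_{p-q}$ model satisfies

$$\mathcal R_s(p)\subseteq\mathcal R_s(p,q,\alpha)\subseteq\mathcal R_s(r)\qquad(0<r<r_s).$$

For fixed parameters with $\alpha>0$, we found the exact asymptotics of $p-r_s$, which change regime on the curve $1/p-1/q=1$. This limits every sufficient condition for uniform recovery by the model. In particular, for $s\ge3$, an observed advantage of $L_{1-2}$ over $L_{1/2}$ cannot come from a stronger uniform recovery property. It may still come from the algorithms or from the signals tested, which our results do not address. We have not decided whether the bound $s\ge7$ in Theorem 4.2(ii) can be lowered to $s\ge3$ for the whole family.
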